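# The Optimal Tradeoff between Reward and Stability for High-dimensional Maximin Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximin effect summarizes $L$ heterogeneous regression vectors by maximizing the worst-group reward, but confidence intervals for it can be long. Guo (2020) shortened them by moving to a ridge-type effect, which gives up a little reward. We ask how short the intervals can be when the estimand is *any* function of the regression vectors that loses at most $\nu$ in reward. Consider $s$-sparse Gaussian linear models in dimension $p$, with $n$ observations per group and $\min\{p,L\}\le\sqrt n$, and write $\rho=s\log(pL)/n$. Under growth conditions on $(s,p,L)$, we obtain matching upper and lower bounds on both sides of a phase transition at $\nu\asymp\sqrt{\log L/n}$. Below it, no estimand improves on the length $(\log L/n)^{1/4}+\sqrt\rho$ of the maximin effect itself. Above it, the optimal length is of order $(n\nu)^{-1/2}+\min\{\sqrt\rho,\rho\sqrt{\log L/\nu}\}$, so the number of groups matters only through the high-dimensional bias. A new estimand, the averaged maximin effect, attains this rate. The ridge-type effect is optimal for bounded $L$, but with $\sqrt n$ groups it gains at most a logarithmic factor over using no penalty.

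KEYWORDS: Maximin effect; choice of estimand; confidence interval; minimax lower bound; phase transition; Enflo's inequality.

## 1 Introduction

When the relation between an outcome and its covariates differs across populations, the analyst has to decide which summary to report. That decision determines both how well the summary predicts and how precisely it can be learned. We study it for $L$ independent groups,

$$Y^{(l)}=X^{(l)}b^{(l)}+\epsilon^{(l)},\qquad X^{(l)}\in\mathbb R^{n\times p},\qquad 1\le l\le L. \tag{1}$$

Let $B=(b^{(1)},\dots,b^{(L)})$, and let $\Sigma^{\mathcal Q}$ be the second moment matrix of the covariates in a targeted population. The reward and the maximin effect (Meinshausen and Bühlmann, 2015; Guo, 2020) are

$$R_B(\beta)=\min_{l}\left\{2[b^{(l)}]^\intercal\Sigma^{\mathcal Q}\beta-\beta^\intercal\Sigma^{\mathcal Q}\beta\right\},\qquad \beta^*(B)=\arg\max_{\beta}R_B(\beta).$$

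The effect $\beta^*$ can be unstable when $\Gamma=B^\intercal\Sigma^{\mathcal Q}B$ is nearly singular. Guo (2020) called a vector *$\nu$-optimal* if its reward is within $\nu$ of the maximum, and proposed the ridge-type effect

$$\beta^*_\delta(B)=B\gamma^*_\delta,\qquad \gamma^*_\delta\in\arg\min_{\gamma\in\Delta^L}\left\{\gamma^\intercal\Gamma\gamma+\delta\|\gamma\|_2^2\right\}, \tag{2}$$

where $\Delta^L$ is the simplex. This is one way to exchange reward for stability. We ask for the best possible rate of exchange: among all $\nu$-optimal estimands, how short can a valid confidence interval (CI) be?

### 1.1 Our results and contribution

We define the *reward–stability frontier* $\mathcal L^*(\nu)$ as the smallest minimax CI length for linear contrasts, over all $\nu$-optimal estimands. The estimands need not be continuous, arise from a penalty, or lie in the convex hull of the $b^{(l)}$. Put $\rho=s\log(pL)/n$. For $\min\{p,L\}\le\sqrt n$ and $\nu$ below a small constant, Theorem 5 gives, under the conditions of Section 5,

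$$\mathcal L^*(\nu)\asymp\begin{cases}\left(\dfrac{\log L}{n}\right)^{1/4}+\sqrt\rho, & \nu\le c\sqrt{\dfrac{\log L}{n}},\\[3mm] \dfrac1{\sqrt{n\nu}}+\min\left\{\sqrt\rho,\ \rho\sqrt{\dfrac{\log L}{\nu}}\right\}, & \nu\ge C\sqrt{\dfrac{\log L}{n}}.\end{cases} \tag{3}$$

The same rates hold for $\min\{p,L\}\le n$, with the second threshold enlarged by a factor of order at most $\sqrt{\log L}$. Three conclusions follow.

1. **The frontier has a phase transition.** Below the threshold, giving up reward does not change the rate. When the bias is negligible, raising $\nu$ by a constant factor across the threshold divides the length by a factor of order $\sqrt{\log L}$. Beyond that point the rate does not depend on $L$.

2. **Bias is harder to stabilize than noise.** A suitable estimand removes $L$ from the noise term. No estimand removes the factor $\sqrt{\log L}$ from the bias term. The reason is a Hamming cube embedded in the maximin problem (Proposition 1).

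3. **The ridge penalty is optimal for few groups and fails for many.** When the bias is negligible, its minimax length is $\min\{n^{-1/4},\sqrt{L/(n\delta)}\}$ up to logarithms of $L$ (Theorem 6). For $L\asymp\sqrt n$ and a fixed small reward budget, this is $n^{-1/4}$. Our estimand admits intervals of length of order $n^{-1/2}$ with the same budget.

### 1.2 Existing literature

The closest work is Guo (2020). For fixed $L$ and $s\log p\ll\sqrt n$, it bounds the reward loss of (2) by $\delta/2$. It also bounds the length of a sampling CI by order $\{\sqrt n(\lambda_{\min}(\Gamma)+\delta)\}^{-1}$, up to logarithms. For nearly singular $\Gamma$ this gives $1/(\nu\sqrt n)$, against the optimal $1/\sqrt{n\nu}$. Rothenhäusler et al. (2016), Wang et al. (2023) and Guo et al. (2025) study estimation or inference for the exact robust optimizer, and the last includes a fourth-root upper bound. We are not aware of an earlier lower bound that holds over all nearly optimal estimands.

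Crump et al. (2009) chose a treatment effect estimand for its precision. Whitehouse et al. (2025) use smoothing for inference on optimal values. Zhou and Bassily (2024) regularize group weights to obtain algorithmic stability. Chakraborty et al. (2026) study stability constraints on the estimator of a fixed parameter. The closest analogue of Proposition 1 is the tradeoff of Epasto et al. (2020) between approximation error and Lipschitz constant for soft-max functions. That result concerns the weights. Here, unstable weights need not produce an unstable effect.

Several of our tools are borrowed. Entropic smoothing of a maximum is standard (Nesterov, 2005), as is averaging an optimizer over random perturbations (Berthet et al., 2020). Gaussian perturbation of $\Gamma$ comes from the sampling CI of Guo (2020), and we move it from the interval into the estimand. Our bias correction builds on Zhang and Zhang (2014), Javanmard and Montanari (2014) and Guo (2020). The lower bounds use the inequality of Enflo (1969), sparse mixtures of the kind in Cai and Guo (2017), and moment matching as in Cai and Low (2011) and Wu and Yang (2019).

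**Paper Organization.** Section 2 defines the frontier and Section 3 describes two obstacles to stabilization. Section 4 presents the estimand and its CI. Section 5 states the guarantees and Section 6 discusses their limits. Proofs are in Appendix A.

**Notations.** Write $\langle u,v\rangle_{\mathcal Q}=u^\intercal\Sigma^{\mathcal Q}v$, with norm $\|\cdot\|_{\mathcal Q}$. Let $S=(\Sigma^{\mathcal Q})^{1/2}$ and $W=SB$, with columns $w_l$, so that $\Gamma=W^\intercal W$. Put $r=\min\{p,L\}$. For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the spectral, Frobenius and entrywise maximum norms. The standard basis vectors are $e_j$, and total variation distance is $\mathrm{TV}$. We set $1/0=\infty$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed numbers $\alpha,\kappa,c_0$ introduced below.

## 2 The Reward–Stability Frontier

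In (1), the rows of $X^{(l)}$ are i.i.d. $\mathcal N(0,\Sigma^{(l)})$, and $\epsilon^{(l)}\sim\mathcal N(0,\sigma_l^2\mathrm I)$ is independent of $X^{(l)}$. Fix $\kappa\ge2$ and $\alpha\in(0,0.1]$, and let $L\ge2$ and $3\le s\le p$. The matrix $\Sigma^{\mathcal Q}$ is known and has eigenvalues in $[1/\kappa,\kappa]$. The parameter space $\Theta$ consists of all $\theta=(B,\{\Sigma^{(l)},\sigma_l\}_{l\le L})$ such that $\sigma_l^2$ and the eigenvalues of $\Sigma^{(l)}$ lie in $[1/\kappa,\kappa]$, and

$$B\in\mathbb B=\left\{B:\ \|b^{(l)}\|_0\le s,\ \|b^{(l)}\|_{\mathcal Q}\le1\text{ for all }l\right\}.$$

Thus covariate shift is allowed, and $\Gamma$ may be singular.

**Definition 1.** *An estimand is a map $T:\mathbb B\to\mathbb R^p$. It is $\nu$-optimal if $R_B(T(B))\ge R_B(\beta^*(B))-\nu$ for all $B\in\mathbb B$.*

The map may depend on $n,p,s,L,\nu$ and $\Sigma^{\mathcal Q}$. Like (2), it does not depend on the nuisance parameters or on the contrast to be reported.

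**Definition 2.** *The minimax length of $T$ and the reward–stability frontier are*

$$\mathcal L(T)=\sup_{\|x\|_2\le1}\ \inf_{\mathrm{CI}}\ \sup_{\theta\in\Theta}\mathbf E_\theta\,\mathrm{length}(\mathrm{CI}),\qquad \mathcal L^*(\nu)=\inf_{T\ \nu\text{-optimal}}\mathcal L(T).$$

*The inner infimum is over possibly randomized intervals that contain $x^\intercal T(B)$ with probability at least $1-\alpha$ under every $\theta\in\Theta$.*

The effect $\beta^*$ is the point of least $\mathcal Q$-norm in the convex hull of the $b^{(l)}$, and $R_B(\beta^*)=\|\beta^*\|^2_{\mathcal Q}$ (Meinshausen and Bühlmann, 2015, Theorem 1; Guo, 2020, Proposition 1). Hence a point $b$ of the hull equals $\beta^*$ exactly when

$$\langle b^{(l)}-b,b\rangle_{\mathcal Q}\ge0\quad\text{for all }l. \tag{4}$$

Since $\beta^*$ lies in the hull, $R_B(\beta)\le2\langle\beta^*,\beta\rangle_{\mathcal Q}-\|\beta\|_{\mathcal Q}^2$ for every $\beta$. Equivalently,

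$$\|\beta-\beta^*\|_{\mathcal Q}^2\le R_B(\beta^*)-R_B(\beta). \tag{5}$$

A $\nu$-optimal estimand therefore stays within $\sqrt\nu$ of $\beta^*$. Our lower bounds for the frontier use only this consequence.

## 3 Challenges of Stabilizing Maximin Effects

Put $s_0=\lfloor s/3\rfloor$. Let $f_0,\dots,f_{s_0}$ be the $\mathcal Q$-orthonormal vectors obtained from $e_1,\dots,e_{s_0+1}$ by the Gram–Schmidt process. In particular, $f_0$ is a multiple of $e_1$ and $\|f_0\|_2^2\le\kappa$. Let $\mathbb B^\circ\subset\mathbb B$ be the convex set of matrices whose columns lie in the span of these vectors and have $\mathcal Q$-norm at most $2/3$. Call $B,B'\in\mathbb B^\circ$ *$\xi$-adjacent* if every column of $B'-B$ has the form $u_lf_0$ with $|u_l|\le\xi$.

### 3.1 Bias challenge: all groups move at once

The bias left by a high-dimensional correction can affect every group simultaneously. The next result limits how insensitive a nearly optimal estimand can be to such a change.

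**Proposition 1.** *Let $T$ be $\nu$-optimal with $0\le\nu\le1/256$. Let $0<\xi\le1/16$ and $d_0=\min\{s_0,\lfloor\log_2L\rfloor\}$. There are $\xi$-adjacent $B,B'$ such that*

$$\|T(B)-T(B')\|_{\mathcal Q}\ge\frac1{16}\min\left\{\sqrt\xi,\ \xi\sqrt{d_0/\nu}\right\}.$$

So when $s\gtrsim\log L$, every $\nu$-optimal estimand has Lipschitz constant at least $c\sqrt{\log L/\nu}$ with respect to the largest change in a regression vector.

### 3.2 Noise challenge: the worst group hides among many

A shift of size $c\sqrt{\log L/n}$ in one unspecified group cannot be detected, yet it can move $\beta^*$ by order $(\log L/n)^{1/4}$. If $\nu$ is small compared with the shift, the estimand has to follow it. This gives the first line of (3).

For larger $\nu$, one might multiply a Lipschitz constant by the entrywise error $\sqrt{\log L/n}$ of an estimator of $\Gamma$. With the constant from Section 3.1, this yields $\log L/\sqrt{n\nu}$, which exceeds the noise term in (3) by a factor $\log L$. To remove that factor, we give the estimation noise a prescribed distribution and average over the same distribution in the estimand.

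## 4 Averaged Maximin Effect: Definition and Inference

### 4.1 Definition and reward optimality

For $0<\nu\le1$, define the penalty

$$\psi(\gamma)=\tau_2\|\gamma\|_2^2+\tau_1\sum_{l=1}^L\gamma_l\log\gamma_l,\qquad \tau_2=\frac\nu4,\quad\tau_1=\frac{\nu}{4\log L}.$$

For a symmetric matrix $G$, call $\gamma\in\Delta^L$ *stationary for $G$* if its entries are positive and

$$\{2G\gamma+\nabla\psi(\gamma)\}^\intercal(\gamma'-\gamma)\ge0\quad\text{for all }\gamma'\in\Delta^L. \tag{6}$$

Let $\gamma(G)$ be the lexicographically first minimizer of $\gamma^\intercal G\gamma+\psi(\gamma)$ over $\Delta^L$. The entropy term has infinite slope at the boundary, so $\gamma(G)$ is stationary.

Put $n_0=\lfloor n/3\rfloor$ and $\eta=4\kappa^{3/2}/\sqrt{n_0}$. Let $Z\in\mathbb R^{p\times L}$ have i.i.d. standard normal entries. The *averaged maximin effect* is

$$\bar\beta_\nu(B)=B\,\mathbf E\,\gamma(G(Z)),\qquad G(Z)=\Gamma+\eta\,(Z^\intercal W+W^\intercal Z). \tag{7}$$

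Like (2), it is a nonrandom convex combination of the regression vectors. In the analysis, the quadratic penalty controls the variance and the entropy controls the effect of the high-dimensional bias. The expectation centers the estimator.

**Theorem 1.** *If $40\eta\sqrt{\log L}\le\nu\le1$, then $\bar\beta_\nu$ is $\nu$-optimal.*

### 4.2 Estimation of $\Gamma$ with a prescribed noise distribution

Take three disjoint folds of size $n_0$ from each group. Let $\mu=C\sqrt{\log(pL)/n}$ with $C$ sufficiently large. In each step below, $(X,Y)$ denotes the current fold of group $l$.

On the first fold, compute

$$\widehat b^{(l)}\in\arg\min_b\left\{\frac{\|Y-Xb\|_2^2}{2n_0}+\mu\|b\|_1\right\},\qquad\widehat\sigma_l=\min\left\{\sqrt\kappa,\ \frac{\|Y-X\widehat b^{(l)}\|_2}{\sqrt{n_0}}\right\}.$$

Let $\widehat W$ have columns $\widehat w_l=S\widehat b^{(l)}$.

On the second fold, let $A_l\in\mathbb R^{n_0\times p}$ be the matrix of least Frobenius norm satisfying the convex constraints

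$$\|A_l\|_2\le4\kappa\sqrt{n_0},\qquad\left\|X^\intercal A_l\widehat w_k/n_0-S\widehat w_k\right\|_\infty\le\mu\|\widehat w_k\|_2\quad\text{for all }k\le L. \tag{8}$$

Set $A_l=0$ if there is no such matrix. Given the data, draw independent vectors $g_l\sim\mathcal N(0,\eta^2\mathrm I-\widehat\sigma_l^2A_l^\intercal A_l/n_0^2)$. The first constraint in (8) makes this covariance positive semidefinite. Let $\widetilde W$ have columns

$$\widetilde w_l=\widehat w_l+A_l^\intercal(Y-X\widehat b^{(l)})/n_0+g_l,$$

and define

$$\widehat\Gamma=\widetilde W^\intercal\widehat W+\widehat W^\intercal\widetilde W-\widehat W^\intercal\widehat W. \tag{9}$$

The vectors $g_l$ bring all groups to the same noise level, whatever their designs and error variances.

### 4.3 CI construction for $x^\intercal\bar\beta_\nu$

Let $\|x\|_2\le1$. On the third fold, let $a_l\in\mathbb R^{n_0}$ be the shortest vector with $\|a_l\|_2\le4\kappa\sqrt{n_0}$ and $\|X^\intercal a_l/n_0-x\|_\infty\le\mu$. Set $a_l=0$ if there is none. Put

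$$\widehat t_l=x^\intercal\widehat b^{(l)}+a_l^\intercal(Y-X\widehat b^{(l)})/n_0.$$

Let $\widehat\gamma$ be any stationary point for $\widehat\Gamma$, chosen without using the third fold. A global minimizer is not required. The interval is

$$\mathrm{CI}_\alpha(x)=\sum_{l=1}^L\widehat\gamma_l\widehat t_l\ \pm\ C\left(\frac1{\sqrt{n\nu}}+\min\left\{\sqrt\rho,\ \rho\sqrt{\frac{\log L}\nu}\right\}\right). \tag{10}$$

## 5 Theoretical Justification

We use two conditions. The number $c_0\in(0,1)$ is fixed, and $c_*>0$ is a sufficiently small constant.

**(A1)** $\rho\le c_*$, $\ r\le n$, and $\log^5(pL)\le n$.

**(A2)** Either $Ls^2\le p^{1-c_0}$, or $s\log(pL)\sqrt{\log L}\le\sqrt n$.

Condition (A1) permits sparsity far above $\sqrt n/\log p$. Condition (A2) is needed only for the lower bounds. Its first alternative is a many-group version of the usual restriction $s\le p^{1/2-c}$. Under its second alternative the bias is negligible. Define

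$$\nu_n=\sqrt{\frac{\log L}n}+\min\left\{\frac rn,\ \frac{\log L}{\sqrt n}\right\},\qquad\xi_n=\sqrt{\frac{\log L}n}+\rho.$$

If $r\le\sqrt n$, then $\nu_n\asymp\sqrt{\log L/n}$.

### 5.1 Properties of $\widehat\Gamma$

**Theorem 2.** *Assume (A1). For every $\theta\in\Theta$ there is a matrix $Z$ with i.i.d. standard normal entries, on the same probability space as $\widehat\Gamma$, such that*

$$\|\widehat\Gamma-G(Z)\|_\infty\le C\rho$$

*with probability at least $1-\alpha/4$.*

Up to the bias, the data thus supply one draw of the random matrix that defines (7).

### 5.2 Inference for the averaged maximin effect

**Theorem 3.** *Assume (A1) and $C_1\nu_n\le\nu\le1$ for a sufficiently large constant $C_1$. Then $\bar\beta_\nu$ is $\nu$-optimal. If the constant in (10) is sufficiently large, then for every $\|x\|_2\le1$,*

$$\inf_{\theta\in\Theta}\mathbf P_\theta\left(x^\intercal\bar\beta_\nu(B)\in\mathrm{CI}_\alpha(x)\right)\ge1-\alpha.$$

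### 5.3 Lower bounds and the frontier

**Theorem 4.** *Assume (A1) and (A2), and let $0\le\nu\le1/256$. Every $\nu$-optimal estimand $T$ satisfies*

$$\mathcal L(T)\gtrsim\min\left\{n^{-1/4},\frac1{\sqrt{n\nu}}\right\}+\min\left\{\sqrt\rho,\ \rho\sqrt{\frac{\log L}\nu}\right\}. \tag{11}$$

*If also $\nu\le c_1\sqrt{\log L/n}$ for a sufficiently small constant $c_1$, then $\mathcal L(T)\gtrsim(\log L/n)^{1/4}$.*

Combining the upper and lower bounds gives the main result.

**Theorem 5.** *Assume (A1) and (A2), and let $0\le\nu\le1/256$.*

*(i) If $\nu\le c_1\sqrt{\log L/n}$, then $\mathcal L^*(\nu)\asymp\mathcal L(\beta^*)\asymp(\log L/n)^{1/4}+\sqrt\rho$.*

*(ii) If $\nu\ge C_1\nu_n$, then*

$$\mathcal L^*(\nu)\asymp\mathcal L(\bar\beta_\nu)\asymp\frac1{\sqrt{n\nu}}+\min\left\{\sqrt\rho,\ \rho\sqrt{\frac{\log L}\nu}\right\}.$$

**Remark 1.** The drop at the threshold can be polynomial in $n$. Take $p=s=3$, with $L$ as large as (A1) allows, so that $\log L\asymp n^{1/5}$. The frontier is of order $n^{-1/5}$ for all $\nu\le cn^{-2/5}$, and of order $n^{-3/10}$ at $\nu=Cn^{-2/5}$.

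### 5.4 The ridge-type maximin effect

**Theorem 6.** *Assume (A1), and put $\Phi(\delta)=\min\{\sqrt{\xi_n},\ \xi_n\sqrt{L/\delta}\}$.*

*(i) The estimand $\beta^*_\delta$ is $\delta$-optimal. If it is $\nu$-optimal with $\nu\le1/256$, then $\delta\le9\nu$.*

*(ii) For $0\le\delta\le1$, $\ \mathcal L(\beta^*_\delta)\lesssim\Phi(\delta)$.*

*(iii) If (A2) holds and $L$ exceeds an absolute constant, then $\mathcal L(\beta^*_\delta)\gtrsim\Phi(\delta)/\log^2L$ for $0<\delta\le1$.*

For bounded $L$, part (ii) with $\delta=\nu$ matches (11), so the ridge-type effect attains the frontier for every $\nu\le1/256$. For $L\ge\sqrt n$, we have $\Phi(\delta)\asymp\Phi(0)$ for all $\delta\le1$. The penalty then costs reward and gains at most a logarithmic factor. Part (iii) applies to every CI for $\beta^*_\delta$, so this failure belongs to the estimand and cannot be repaired by a better inference method.

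## 6 Conclusion and Discussions

We have determined the order of the shortest CI that a given sacrifice of reward permits, outside a window around the phase transition. That window is a constant factor wide when $r\le\sqrt n$, and at most of order $\sqrt{\log L}$ wide when $r\le n$. We do not determine the frontier inside it, and we do not treat $\min\{p,L\}>n$.

The results assume Gaussian data, equal group sizes and a known $\Sigma^{\mathcal Q}$. The estimand (7) depends on $n$ through $\eta$, as the ridge level in Guo (2020) is allowed to. The interval (10) is built to establish rates. Its constant is conservative, and it uses $s$ unless the bias is negligible. Data-driven calibration and a numerical study remain to be done.

## A Proofs

### A.1 High probability events

Below, "with high probability" means that the failure probability can be made smaller than any prescribed constant, uniformly over $\Theta$, by enlarging the constants $C$ and reducing $c_*$. Since $pL\ge6$ and $\log(pL)\le c_*n$, this covers failure probabilities of the forms $pL^2e^{-C\log(pL)}$ and $CLe^{-cn}$.

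We use the standard Lasso bounds (Wainwright, 2019, Theorems 7.13, 7.16 and 7.20). Suppose that a design satisfies the restricted eigenvalue condition with constant $c$, and that $\mu\ge2\|X^\intercal\epsilon/n_0\|_\infty$. Then the Lasso error $v$ obeys

$$\|v\|_2\le3\sqrt s\mu/c,\qquad\|v\|_1\le4\sqrt s\|v\|_2,\qquad\|Xv\|_2^2/n_0\le9s\mu^2/c.$$

Our Gaussian designs satisfy that condition with probability $1-Ce^{-cn}$ when $s\log p/n$ is small. Bernstein's inequality gives the requirement on $\mu$. Hence, with high probability, for all $l$,

$$\|\widehat b^{(l)}-b^{(l)}\|_2\lesssim\sqrt\rho,\qquad\mu\|\widehat b^{(l)}-b^{(l)}\|_1\lesssim\rho,\qquad|\widehat\sigma_l-\sigma_l|\lesssim\sqrt\rho. \tag{12}$$

The last bound uses the prediction error and the concentration bound $\big|\|\epsilon\|_2/\sqrt{n_0}-\sigma_l\big|\lesssim\sqrt{\log L/n}\le\sqrt\rho$. On the event (12), $\max_l\|\widehat w_l\|_2\lesssim1$.

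**Lemma 1.** *Assume (A1). If $\widehat\gamma\in\Delta^L$ is constructed without the third fold, then with high probability $\left|\sum_l\widehat\gamma_l\widehat t_l-x^\intercal B\widehat\gamma\right|\lesssim n^{-1/2}+\rho$.*

*Proof.* By Bernstein's inequality, $X(\Sigma^{(l)})^{-1}x$ satisfies the constraints on $a_l$ for all $l$ with high probability. We have

$$\widehat t_l-x^\intercal b^{(l)}=(x-X^\intercal a_l/n_0)^\intercal(\widehat b^{(l)}-b^{(l)})+a_l^\intercal\epsilon/n_0.$$

The first term is $O(\rho)$ by (12). Condition on everything except the third-fold errors. The $\widehat\gamma$-weighted sum of the second terms is then centered Gaussian, with variance at most $16\kappa^3\|\widehat\gamma\|_2^2/n_0\lesssim1/n$. ∎

### A.2 Proof of Theorem 1

Fix $Z$, and write $G=G(Z)$ and $\gamma=\gamma(G)$. By convexity,

$$\nabla\psi(\gamma)^\intercal(e_l-\gamma)\le\psi(e_l)-\psi(\gamma)\le\tau_2+\tau_1\log L=\nu/2.$$

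So (6) gives $2(G\gamma)_l-2\gamma^\intercal G\gamma\ge-\nu/2$ for every $l$. Replacing $G$ by $\Gamma$ changes the left side by at most $4\|G-\Gamma\|_\infty$. Since $\gamma^\intercal\Gamma\gamma\ge R_B(\beta^*)$, we obtain

$$R_B(B\gamma)=\min_l2(\Gamma\gamma)_l-\gamma^\intercal\Gamma\gamma\ge R_B(\beta^*)-\nu/2-4\|G-\Gamma\|_\infty.$$

The entries of $G-\Gamma$ are centered Gaussian with standard deviation at most $2\eta$. Therefore

$$\mathbf E\|G-\Gamma\|_\infty\le2\eta\sqrt{2\log(2L^2)}\le5\eta\sqrt{\log L}\le\nu/8.$$

The function $R_B$ is concave, so Jensen's inequality completes the proof. ∎

### A.3 Proof of Theorem 2

**Feasibility of (8).** Condition on the first fold. Let $\Pi$ be the orthogonal projection onto the column space of $\widehat W$, which has dimension at most $r$. Consider $A=X(\Sigma^{(l)})^{-1}S\Pi$.

This is a standard Gaussian matrix multiplied by $(\Sigma^{(l)})^{-1/2}S\Pi$, which has norm at most $\kappa$ and rank at most $r$. An $n_0\times r$ standard Gaussian matrix has norm at most $2\sqrt{n_0}+\sqrt r$ with probability at least $1-e^{-n_0/2}$. Since $r\le n\le4n_0$, the first constraint holds on this event.

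Each coordinate of $X^\intercal A\widehat w_k/n_0-S\widehat w_k$ is an average of i.i.d. centered variables with sub-exponential norm $O(\|\widehat w_k\|_2)$. Bernstein's inequality and a union bound over $pL^2$ coordinates give the second constraint. Thus (8) is feasible for all $l$ with high probability.

**The Gaussian term.** Let $\epsilon$ be the second-fold error vector of group $l$, and define

$$z_l=\eta^{-1}\left\{\frac{\widehat\sigma_l}{\sigma_l}\cdot\frac{A_l^\intercal\epsilon}{n_0}+g_l\right\}.$$

Given the first fold and all the designs, the $z_l$ are independent $\mathcal N(0,\mathrm I_p)$ vectors, whether or not (8) is feasible. So $Z=(z_1,\dots,z_L)$ is standard Gaussian and independent of the first fold. Moreover, $\widetilde W=W+\eta Z+E$, where the $l$-th column of $E$ is

$$E_l=(S-A_l^\intercal X/n_0)(\widehat b^{(l)}-b^{(l)})+(1-\widehat\sigma_l/\sigma_l)A_l^\intercal\epsilon/n_0.$$

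**The remainder.** Put $H=\widehat W-W$. Expanding (9) gives

$$\widehat\Gamma-G(Z)=-H^\intercal H+\eta(Z^\intercal H+H^\intercal Z)+E^\intercal\widehat W+\widehat W^\intercal E.$$

On (12), $\|H^\intercal H\|_\infty\lesssim\rho$. The entries of $\eta Z^\intercal H$ are conditionally centered Gaussian with standard deviation $O(\sqrt{\rho/n})$. With high probability their maximum is $O(\sqrt{\rho\log L/n})=O(\rho)$.

The first part of $\widehat w_k^\intercal E_l$ is at most $\mu\|\widehat w_k\|_2\|\widehat b^{(l)}-b^{(l)}\|_1\lesssim\rho$ in absolute value, by (8). The second part is conditionally centered Gaussian with standard deviation $O(\sqrt{\rho/n})$, so its maximum over $k,l$ is also $O(\rho)$ with high probability. ∎

### A.4 Proof of Theorem 3

Reward optimality follows from Theorem 1. For coverage, the difficulty is that $G(Z)$ need not be positive semidefinite. Define a norm on $\mathbb R^L$, its unit ball, and a random quantity by

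$$N(v)^2=\|Wv\|_2^2+\tau_2\|v\|_2^2+\tau_1\|v\|_1^2,\qquad\mathcal K=\{v:N(v)\le1\},\qquad\Lambda(Z)=\sup_{u,v\in\mathcal K}(Zu)^\intercal Wv.$$

Let $\mathcal G=\{Z:\eta\Lambda(Z)\le1/8\}$.

**Lemma 2.** *Let $Z\in\mathcal G$. Let $\gamma$ be stationary for $G=G(Z)$, and let $\gamma'$ be stationary for a symmetric matrix $G'$. Then*

$$N(\gamma'-\gamma)\le\min\left\{\sqrt{8\|G'-G\|_\infty},\ 4\tau_1^{-1/2}\|G'-G\|_\infty\right\}. \tag{13}$$

*If $G'=G(Z')$, then also*

$$N(\gamma'-\gamma)\le8\eta\,\tau_2^{-1/2}\|Z'-Z\|_F. \tag{14}$$

*Proof.* Put $v=\gamma'-\gamma$. Pinsker's inequality, applied in both directions, gives $\sum_lv_l\log(\gamma'_l/\gamma_l)\ge\|v\|_1^2$. Adding the two inequalities (6) therefore yields

$$2v^\intercal Gv+2\tau_2\|v\|_2^2+\tau_1\|v\|_1^2\le2|v^\intercal(G'-G)\gamma'|.$$

On $\mathcal G$ we have $2v^\intercal Gv=2\|Wv\|_2^2+4\eta(Zv)^\intercal Wv\ge2\|Wv\|_2^2-N(v)^2/2$. Hence

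$$N(v)^2\le4|v^\intercal(G'-G)\gamma'|.$$

The right side is at most $4\|G'-G\|_\infty\|v\|_1$, and $\|v\|_1\le\min\{2,\tau_1^{-1/2}N(v)\}$. This proves (13).

For (14), use $\|W\gamma'\|_2\le1$ and $\|\gamma'\|_2\le1$ to get

$$|v^\intercal(G'-G)\gamma'|\le\eta\|Z'-Z\|_F(\|v\|_2+\|Wv\|_2)\le2\eta\,\tau_2^{-1/2}\|Z'-Z\|_FN(v).\qquad∎$$

**Probability of $\mathcal G$.** Write $\mathrm{rad}$ for Euclidean radius and $\mathrm w$ for Gaussian width. Chevet's inequality (Vershynin, 2018, Theorem 8.7.1) states that for bounded sets $U,V$,

$$\mathbf E\sup_{u\in U,\,y\in V}y^\intercal Zu\lesssim\mathrm{rad}(U)\,\mathrm w(V)+\mathrm{rad}(V)\,\mathrm w(U).$$

Take $U=\mathcal K$ and $V=W\mathcal K$, whose radii are at most $\tau_2^{-1/2}$ and $1$. The set $\mathcal K$ lies in an $\ell_1$ ball of radius $\tau_1^{-1/2}$, and $\|w_l\|_2\le1$. So both widths are at most $\sqrt{2\log(2L)/\tau_1}$. Also $\mathrm w(W\mathcal K)\le\sqrt r$, because $W$ has rank at most $r$. It follows that

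$$\eta\,\mathbf E\Lambda(Z)\lesssim\min\left\{\sqrt{\frac r{n\nu}},\ \frac{\log L}{\nu\sqrt n}\right\}+\frac{\log L}{\sqrt{n\nu}}\lesssim C_1^{-1/2}.$$

The last step uses $\nu\ge C_1\nu_n$ and $\log^3L\le n$. Choose $C_1$ so that $\eta\,\mathbf E\Lambda\le1/16$.

The Gaussian Poincaré inequality bounds the variance of a Lipschitz function of $Z$ by its squared Lipschitz constant in the Frobenius norm. The function $\Lambda$ is $\tau_2^{-1/2}$-Lipschitz. Chebyshev's inequality then gives

$$\mathbf P(Z\notin\mathcal G)\le256\eta^2/\tau_2\lesssim1/(n\nu). \tag{15}$$

Since $n\nu\ge C_1\sqrt{n\log L}$, the event $\mathcal G$ has high probability.

**Variance of one draw.** Let $F(Z)=x^\intercal B\gamma(G(Z))$. By (7), $\mathbf EF=x^\intercal\bar\beta_\nu$. Note that $|x^\intercal Bv|\le\sqrt\kappa\|Wv\|_2$ for every $v$. Thus $|F|\le\sqrt\kappa$, and by (14) the restriction of $F$ to $\mathcal G$ is Lipschitz with constant $8\eta\sqrt{\kappa/\tau_2}$.

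Extend this restriction to a function $\bar F$ on $\mathbb R^{p\times L}$ with the same Lipschitz constant, truncated so that $|\bar F|\le\sqrt\kappa$. By the Poincaré inequality and (15),

$$\mathrm{Var}(F)\le2\,\mathrm{Var}(\bar F)+8\kappa\,\mathbf P(Z\notin\mathcal G)\lesssim1/(n\nu). \tag{16}$$

**Coverage.** With $Z$ from Theorem 2, the error of the center of (10) is

$$\left\{\sum_l\widehat\gamma_l\widehat t_l-x^\intercal B\widehat\gamma\right\}+x^\intercal B\{\widehat\gamma-\gamma(G(Z))\}+\{F(Z)-\mathbf EF\}.$$

The following bounds hold with high probability. The first term is $O(n^{-1/2}+\rho)$ by Lemma 1. The second is $O(\min\{\sqrt\rho,\rho\sqrt{\log L/\nu}\})$ by Theorem 2, (13) and (15). The third is $O((n\nu)^{-1/2})$ by (16). Since $\nu\le1$, the first bound is absorbed by the other two. ∎

### A.5 Proof of Proposition 1

Let $d=\min\{d_0,1+\lfloor16\nu/\xi\rfloor\}$ and $h=\max\{\xi,16\nu/d\}$. If $d<d_0$, then $h=\xi$. In every case,

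$$h=\max\{\xi,16\nu/d_0\},\qquad16\nu\le hd\le16\nu+\xi\le1/8.$$

Since $2^d\le L$, there is a map $l\mapsto v(l)$ from the groups onto $\{-1,1\}^d$. Write $\mathrm{ham}$ for Hamming distance. For $z\in\{-1,1\}^d$, let $B(z)$ have columns

$$b^{(l)}(z)=\left\{\tfrac12+h\cdot\mathrm{ham}(v(l),z)\right\}f_0+\frac{\sqrt h}2\sum_{j=1}^dv_j(l)f_j.$$

Their squared $\mathcal Q$-norms are at most $(5/8)^2+1/32<4/9$, so $B(z)\in\mathbb B^\circ$. One of the columns is $b_z=\frac12f_0+\frac{\sqrt h}2\sum_jz_jf_j$. For every $l$,

$$\langle b^{(l)}(z)-b_z,b_z\rangle_{\mathcal Q}=\frac h2\,\mathrm{ham}(v(l),z)+\frac h4\sum_j\{v_j(l)-z_j\}z_j=0.$$

By (4), $\beta^*(B(z))=b_z$. Put $F(z)=T(B(z))$. Since $\|b_z-b_{-z}\|_{\mathcal Q}=\sqrt{hd}\ge4\sqrt\nu$, inequality (5) gives $\|F(z)-F(-z)\|_{\mathcal Q}\ge\sqrt{hd}/2$.

Let $z$ be uniform, and let $z^j$ be $z$ with coordinate $j$ flipped. Let $\widehat F_I$, for $I\subset\{1,\dots,d\}$, be the Fourier–Walsh coefficients of $F$. Parseval's identity gives Enflo's inequality,

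$$\mathbf E\|F(z)-F(-z)\|_{\mathcal Q}^2=4\sum_{|I|\text{ odd}}\|\widehat F_I\|_{\mathcal Q}^2\le4\sum_I|I|\,\|\widehat F_I\|_{\mathcal Q}^2=\sum_{j=1}^d\mathbf E\|F(z)-F(z^j)\|_{\mathcal Q}^2.$$

So $\|F(z)-F(z^j)\|_{\mathcal Q}\ge\sqrt h/2$ for some $z$ and $j$. Every column of $B(z^j)-B(z)$ equals $\pm hf_0$. Cut the segment between these two matrices into $\lceil h/\xi\rceil\le2h/\xi$ equal steps. Consecutive matrices are $\xi$-adjacent, and on some step $T$ moves by at least $\xi/(4\sqrt h)$. Substituting the value of $h$ proves the claim. ∎

### A.6 Two lemmas for arbitrary estimands

For $B\in\mathbb B^\circ$, let $\mathbf P_B$ be the law of the data when all $\Sigma^{(l)}=\mathrm I$ and $\sigma_l=1$. For a prior $\pi$ on $\Theta$, let $\mathbf P_\pi$ be the mixture law. All our priors have finite support, so $T$ need not be measurable. We use the inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

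**Lemma 3.** *Let $\ell>\mathcal L(T)$, $\|x\|_2\le1$ and $\mathrm{TV}(\mathbf P_{\pi_0},\mathbf P_{\pi_1})\le0.1$. For every nonempty closed set $J\subset\mathbb R$,*

$$\pi_1\{\mathrm{dist}(x^\intercal T(B),J)\le20\ell\}\ge\pi_0\{x^\intercal T(B)\in J\}-0.4.$$

*Proof.* Take a valid CI with expected length at most $\ell$ throughout $\Theta$. By Markov's inequality, its length exceeds $20\ell$ with probability at most $0.05$. So under every $\theta$, its midpoint $\widehat t$ is within $10\ell$ of $x^\intercal T(B)$ with probability at least $0.85$.

The event $\{\mathrm{dist}(\widehat t,J)\le10\ell\}$ thus has $\mathbf P_{\pi_0}$-probability at least $\pi_0\{x^\intercal T(B)\in J\}-0.15$. Its $\mathbf P_{\pi_1}$-probability is smaller by at most $0.1$. Intersecting it with $\{|\widehat t-x^\intercal T(B)|\le10\ell\}$ under $\pi_1$ loses at most another $0.15$. ∎

**Lemma 4.** *Assume (A1) and $Ls^2\le p^{1-c_0}$. There is $\xi_b\asymp\rho$ such that every estimand $T$ and all $\xi_b$-adjacent $B,B'$ satisfy*

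$$\|T(B)-T(B')\|_2\le40\,\mathcal L(T).$$

The laws $\mathbf P_B$ and $\mathbf P_{B'}$ may be easy to distinguish. The proof constructs one random regression matrix that can imitate either of them, depending on the nuisance parameters.

*Proof.* Let $\zeta=c_0s_0\log p/(100n)$ and $\xi_b=\zeta/\sqrt\kappa$. Since $L\le p$, we have $\xi_b\asymp\rho$. The columns of $B'-B$ can be written as $2t_le_1$ with $|t_l|\le\zeta$.

Among the last $p-s_0-1$ coordinates, fix $s_0$ disjoint blocks of size $m=\lfloor(p-s_0-1)/s_0\rfloor\ge p/(6s_0)$. Let $\omega$ equal $\sqrt{\zeta/s_0}$ at one uniformly chosen coordinate of each block, independently across blocks, and zero elsewhere. Then $\|\omega\|_2^2=\zeta$.

For $|t|\le\zeta$, let $P_{t,\omega}$ be the centered Gaussian law of $(X,U)\in\mathbb R^p\times\mathbb R$ with covariance

$$\mathrm I_{p+1}+M_\omega,\qquad M_\omega=y\omega^\intercal+\omega y^\intercal,\qquad y=-(t/\zeta)e_1+(1-t^2/\zeta)e_{p+1}.$$

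Here $\omega$ is padded with a zero, so $y\perp\omega$ and $\|y\|_2^2\le2$. The covariance of $X$ is $\Sigma=\mathrm I-(t/\zeta)(e_1\omega^\intercal+\omega e_1^\intercal)$, with eigenvalues in $[1-\sqrt\zeta,1+\sqrt\zeta]$. Direct multiplication gives

$$\Sigma(te_1+\omega)=(1-t^2/\zeta)\,\omega=\mathrm{Cov}(X,U).$$

So the regression of $U$ on $X$ has coefficient $te_1+\omega$ and error variance $1-\zeta+t^2$.

Draw independent copies $\omega_1,\dots,\omega_L$ and define two priors. Under $\pi$, an observation in group $l$ has $Y=X^\intercal b^{(l)}+U$ with $(X,U)\sim P_{t_l,\omega_l}$. Under $\pi'$, it has $Y=X^\intercal b'^{(l)}+U$ with $(X,U)\sim P_{-t_l,\omega_l}$. Both priors produce the *same* regression matrix $B_\omega$, with columns $b^{(l)}+t_le_1+\omega_l$. These columns have at most $2s_0+1\le s$ nonzero entries and $\mathcal Q$-norm at most $2/3+\sqrt{2\kappa\zeta}$. For small $c_*$, both priors are supported on $\Theta$.

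Let $\varphi$ be the standard Gaussian density on $\mathbb R^{p+1}$ and $p_{t,\omega}$ the density of $P_{t,\omega}$. Gaussian integration gives

$$\int\frac{p_{t,\omega}\,p_{t,\omega'}}\varphi=\det(\mathrm I-M_\omega M_{\omega'})^{-1/2}=(1-\|y\|_2^2\,\omega^\intercal\omega')^{-1}\le e^{4\omega^\intercal\omega'},$$

where the last step uses $\zeta\le1/4$. For independent $\omega,\omega'$, the variable $s_0\omega^\intercal\omega'/\zeta$ is $\mathrm{Binomial}(s_0,1/m)$. Also $Ls_0/m\le Ls^2/p\le p^{-c_0}$. Multiplying over observations and groups,

$$1+\chi^2(\mathbf P_\pi,\mathbf P_B)\le\left(1+\frac{p^{c_0/25}-1}m\right)^{Ls_0}\le\exp\{p^{-c_0}(p^{c_0/25}-1)\}\le1.02.$$

The last step follows from

$$e^{-u}(e^{u/k}-1)\le\frac1{e(k-1)}\qquad(u\ge0,\ k>1). \tag{17}$$

Thus $\mathrm{TV}(\mathbf P_\pi,\mathbf P_B)\le0.1$, and likewise $\mathrm{TV}(\mathbf P_{\pi'},\mathbf P_{B'})\le0.1$.

Fix $\|x\|_2\le1$ and $\ell>\mathcal L(T)$. By Lemma 3, each of the events

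$$|x^\intercal\{T(B_\omega)-T(B)\}|\le20\ell,\qquad|x^\intercal\{T(B_\omega)-T(B')\}|\le20\ell$$

has probability at least $0.6$ over $\omega_1,\dots,\omega_L$. The two events intersect, so $|x^\intercal\{T(B)-T(B')\}|\le40\ell$. Take the supremum over $x$ and let $\ell\downarrow\mathcal L(T)$. ∎

### A.7 Proof of Theorem 4

Fix $\ell>\mathcal L(T)$ and take $x=\Sigma^{\mathcal Q}f_1/\sqrt\kappa$. Then $\|x\|_2\le1$ and $x^\intercal\beta=\langle f_1,\beta\rangle_{\mathcal Q}/\sqrt\kappa$.

**The first term of (11).** Let $\xi=0.1/\sqrt{\kappa n}$ and $h=\max\{\xi,16\nu\}\le1/16$. For $\lambda\in[0,1]$, define $B_\lambda\in\mathbb B^\circ$ by

$$b^{(1)}=\left(\tfrac12+\lambda h\right)f_0+\tfrac{\sqrt h}2f_1,\qquad b^{(2)}=\left(\tfrac12+(1-\lambda)h\right)f_0-\tfrac{\sqrt h}2f_1,$$

and $b^{(l)}=(\frac12+h)f_0$ for $l\ge3$. By (4), $\beta^*$ equals $b^{(1)}$ at $\lambda=0$ and $b^{(2)}$ at $\lambda=1$. By (5), $\langle f_1,T\rangle_{\mathcal Q}$ decreases by at least $\sqrt h/2$ between the endpoints.

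Cut the path into $\lceil h/\xi\rceil\le2h/\xi$ equal steps. The Kullback–Leibler divergence between consecutive laws is at most $n\kappa\xi^2=0.01$, so their total variation distance is below $0.1$. By Lemma 3 with point masses, each step changes $x^\intercal T$ by at most $20\ell$. Hence

$$\ell\gtrsim\xi/\sqrt h\asymp\min\{n^{-1/4},(n\nu)^{-1/2}\}.$$

**The second term of (11).** If $\rho\sqrt{\log L}\le n^{-1/2}$, this term is at most a constant times the first. Otherwise, (A2) gives $Ls^2\le p^{1-c_0}$, and (A1) gives

$$s>\frac{\sqrt n}{\log(pL)\sqrt{\log L}}\ge\log L.$$

Then $d_0\asymp\log L$. The bound follows from Lemma 4 and Proposition 1 with $\xi=\xi_b$.

**The bound below the threshold.** Let $h^2=\log L/(500\kappa n)$, and choose $c_1$ so that $\nu\le h/16$. Let $B^0$ have columns $(\frac12+h)f_0+(-1)^l\frac{\sqrt h}2f_1$. Obtain $B^j$ by subtracting $hf_0$ from column $j$. By (4), that column is $\beta^*(B^j)$. By (5),

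$$(-1)^j\langle f_1,T(B^j)\rangle_{\mathcal Q}\ge\sqrt h/4.$$

Under $\mathbf P_{B^0}$, the likelihood ratios $d\mathbf P_{B^j}/d\mathbf P_{B^0}$ are independent. Each has mean one and second moment

$$(1-2h^2\|f_0\|_2^2)^{-n/2}\le e^{2n\kappa h^2}=L^{1/250}.$$

Let $\pi_0$ and $\pi_1$ be uniform over odd and even $j$, respectively. By (17), each mixture has $\chi^2$ divergence from $\mathbf P_{B^0}$ at most $3(L^{1/250}-1)/L\le0.01$. So $\mathrm{TV}(\mathbf P_{\pi_0},\mathbf P_{\pi_1})\le0.1$. Lemma 3 with $J=(-\infty,0]$ gives $20\ell\ge\sqrt h/(4\sqrt\kappa)$. ∎

### A.8 Proof of Theorem 6

**Part (i).** The first-order condition for $\gamma=\gamma^*_\delta$ gives

$$2(\Gamma\gamma)_l-2\gamma^\intercal\Gamma\gamma\ge-2\delta(\gamma_l-\|\gamma\|_2^2)\ge-\delta\quad\text{for all }l.$$

As in Section A.2, $\beta^*_\delta$ is therefore $\delta$-optimal.

For the converse, let $\delta>0$ and $a^2=\min\{\delta,1/4\}$. Take $b^{(1)}=f_0/2$ and $b^{(l)}=f_0/2+af_1$ for $l\ge2$, so that $\beta^*=f_0/2$. The total ridge weight $q$ on the groups $l\ge2$ minimizes $a^2q^2+\delta(1-q)^2+\delta q^2/(L-1)$. Thus

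$$q=\frac{\delta}{a^2+\delta+\delta/(L-1)}\ge\frac13.$$

By (5), the reward loss is at least $a^2/9$. If this is at most $\nu\le1/256$, then $\delta\le9\nu$.

**Part (ii).** Let $\widehat\gamma$ minimize $\gamma^\intercal\widehat\Gamma\gamma+\delta\|\gamma\|_2^2$ over $\Delta^L$, and put $v=\widehat\gamma-\gamma^*_\delta$. Theorem 2 and a Gaussian maximal bound give $D:=\|\widehat\Gamma-\Gamma\|_\infty\lesssim\xi_n$ with high probability. The first-order condition for $\gamma^*_\delta$ and the minimality of $\widehat\gamma$ imply

$$\|Wv\|_2^2+\delta\|v\|_2^2\le v^\intercal(\Gamma-\widehat\Gamma)(\widehat\gamma+\gamma^*_\delta)\le2D\|v\|_1.$$

Using $\|v\|_1\le\min\{2,\sqrt L\|v\|_2\}$, we get $\|Wv\|_2^2\le\min\{4D,LD^2/\delta\}$. By Lemma 1, the interval $\sum_l\widehat\gamma_l\widehat t_l\pm C\Phi(\delta)$ is valid.

**Part (iii).** Let $m=\lfloor L/3\rfloor$ and $t=\delta/m$, with $L$ large enough that $t\le1/32$. Let $0<\xi\le h\le1/32$ and $a=\sqrt{\max\{t,\xi\}}$. For $u\in[-\xi,h]^{L-2m}$, let $B(u)\in\mathbb B^\circ$ consist of

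- $m$ columns equal to $\frac12f_0+af_1$,
- $m$ columns equal to $\frac12f_0-af_1$,
- $L-2m$ columns $(\frac12+t+u_l)f_0+af_1$.

Write $\beta^*_\delta(B(u))=y_0f_0+y_1f_1$.

**Lemma 5.** *If all $u_l\ge0$, then $y_1=0$. If at least $m/3$ of the $u_l$ equal $-\xi$, then*

$$y_1\ge\frac\xi{58a}=\frac1{58}\min\left\{\sqrt\xi,\ \xi\sqrt{m/\delta}\right\}.$$

*Proof.* The ridge weights are unique, so identical columns receive equal weights. They are characterized by the existence of $\lambda$ such that

$$\langle b^{(l)},\beta^*_\delta\rangle_{\mathcal Q}+\delta\gamma_l\ge\lambda\ \text{ for all }l,\quad\text{with equality if }\gamma_l>0. \tag{18}$$

If all $u_l\ge0$, uniform weights on the first $2m$ columns satisfy (18) with $\lambda=1/4+t/2$. Hence $y_1=0$.

For the second claim, let $q_+,q_-,q_0$ be the total weights of the three types of column. Then

$$y_1=a(q_++q_0-q_-)=a(1-2q_-),\qquad1/4\le y_0\le1/2+q_0.$$

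If $q_-=0$, then $y_1=a\ge\xi/a$. Otherwise $\lambda=y_0/2-ay_1+tq_-$. Applying (18) to a column of the first type gives $t(q_--q_+)\le2ay_1$, and so

$$tq_0\le ty_1/a+2ay_1. \tag{19}$$

A column with $u_l=-\xi$ has weight at most $3q_0/m$. Applying (18) to it gives

$$3tq_0\ge tq_--ty_0+\xi y_0-2ay_1\ge-\frac{ty_1}{2a}-tq_0+\frac\xi4-2ay_1.$$

Together with (19), this yields $\xi/4\le(4.5\,t/a+10a)y_1$. Since $t\le a^2$, the claim follows. ∎

We now construct two priors that are hard to distinguish and fall in the two cases of Lemma 5. Set

$$K=\lceil4\log_2L\rceil,\qquad h^2=\frac K{4e\kappa n},\qquad\xi=\frac h{K^2}\asymp\frac1{\sqrt n\,\log^{3/2}L}.$$

Under (A1), $h\le1/32$. Let $v_j=h\{1-\cos(j\pi/K)\}/2$ for $0\le j\le K$. Lagrange interpolation gives coefficients $\lambda_j$, with sign $(-1)^j$, such that $P(-\xi)=\sum_j\lambda_jP(v_j)$ for every polynomial $P$ of degree at most $K$. Take $P=1$, and then $P(v)=\mathsf T_K(1-2v/h)$, where $\mathsf T_K$ is the Chebyshev polynomial. This gives

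$$\sum_j\lambda_j=1,\qquad\sum_j|\lambda_j|=\mathsf T_K(1+2/K^2)\le\cosh2<4.$$

Let $\mu_0$ put mass $\lambda_j$ at $v_j$ for even $j$. Let $\mu_1$ put mass $|\lambda_j|$ at $v_j$ for odd $j$, and mass $1$ at $-\xi$. Both measures have total mass $(1+\sum_j|\lambda_j|)/2\le2.5$. After normalization, their first $K$ moments agree, $\mu_0$ is supported on $[0,h]$, and $\mu_1(\{-\xi\})\ge0.4$. Let $\pi_i$ draw the $u_l$ independently from $\mu_i$, with identity design covariances and unit error variances.

Given its design, the data of a group depend on $u_l$ only through a sufficient statistic distributed as $\mathcal N(u_l\|X^{(l)}f_0\|_2,1)$. Except with probability $e^{-n/7}$, we have $\|X^{(l)}f_0\|_2^2\le2\kappa n$. The squared mean is then at most $K/(2e)$.

Let $D_j$ be the difference between the $j$-th moments of this mean under $\mu_0$ and $\mu_1$. Then $D_j=0$ for $j\le K$, and $|D_j|\le2\{K/(2e)\}^{j/2}$. The two mixture densities differ by the standard normal density times $\sum_jD_j\mathrm{He}_j/j!$, where $\mathrm{He}_j$ are the Hermite polynomials. By the Cauchy–Schwarz inequality, orthogonality and $j!\ge(j/e)^j$, their total variation distance is at most

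$$\frac12\Big(\sum_{j>K}D_j^2/j!\Big)^{1/2}\le\Big(\sum_{j>K}2^{-j}\Big)^{1/2}\le L^{-2}.$$

Summing over groups gives $\mathrm{TV}(\mathbf P_{\pi_0},\mathbf P_{\pi_1})\le1/L+Le^{-n/7}\le0.1$.

Under $\pi_0$, $y_1=0$. Under $\pi_1$, the second case of Lemma 5 has probability at least $0.9$ once $L$ is large. Lemma 3, with $J=\{0\}$ and the loading of Section A.7, gives

$$\mathcal L(\beta^*_\delta)\gtrsim\min\left\{\sqrt\xi,\ \xi\sqrt{L/\delta}\right\}. \tag{20}$$

If $Ls^2\le p^{1-c_0}$, then (20) also holds with $\xi=\xi_b$. Indeed, take $h=\xi=\xi_b$ and apply Lemmas 4 and 5 to $u=0$ and $u=(-\xi_b,\dots,-\xi_b)$. Under either alternative of (A2), we have therefore proved (20) for some $\xi\gtrsim\xi_n/\log^2L$. This proves (iii). ∎

### A.9 Proof of Theorem 5

For (i), the estimand $\beta^*$ is $\nu$-optimal, and Theorem 6(ii) with $\delta=0$ gives $\mathcal L(\beta^*)\lesssim\sqrt{\xi_n}$. Theorem 4 gives $\mathcal L^*(\nu)\gtrsim(\log L/n)^{1/4}$, which suffices when $\rho\le\sqrt{\log L/n}$. Otherwise $\nu\le\rho$, and the second term of (11) is of order $\sqrt\rho$.

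For (ii), Theorem 3 gives the upper bound. Since $\nu\gtrsim n^{-1/2}$, the first term of (11) is of order $(n\nu)^{-1/2}$, and so (11) matches that upper bound. ∎
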